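# Finite Coarsenings of a Calibrated Score: Exact Alphabet Thresholds for Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditionally calibrated probability vector over $K+1$ latent classes identifies the class effects $\tau$ if the effects are constant, the score has no direct channel to the outcome, and its residual covariance is nonsingular. Kurbucz (2026) shows that coarsening the vector generally distorts the plug-in estimator. We determine how coarse it can be made before no estimator can recover $\tau$. A known rule, possibly randomized, replaces each score by one of $J$ symbols. The analyst sees only the symbol, the outcome and the controls. A rule that identifies $\tau$ in every such model exists if and only if $J\ge(K+1)(K+2)/2$, and the unordered pair of two label draws attains this number. With fewer symbols, every rule confuses two binary-outcome models, one with all effects arbitrarily near zero and one with a prescribed effect arbitrarily near $\pm1$. We also find the exact threshold for generic identification when the controls take $S$ values, the score has positive conditional densities, and the outcome law satisfies a minorization condition. It is $w(K+1)-\binom w2$, with $w=1+\lceil K/S\rceil$. The lower bounds assume nothing about the rule beyond measurability.

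**MSC2020 subject classifications:** Primary 62G05; secondary 62B15, 62J05.

## 1 Introduction

Class probabilities are often computed by one party and analyzed by another, and what passes between them may be only a label or a rounded score. Kurbucz (2026) studies the consequences for regression on $K+1$ latent classes. Under a constant-effect mean model, conditional calibration and a rank condition, the full score identifies the effect vector $\tau\in\mathbb R^K$. After coarsening, the plug-in estimator converges to $\mathcal A_h\tau$ for an explicit matrix $\mathcal A_h$, and its Wald interval can lose all coverage.

That analysis concerns one estimator, and computing $\mathcal A_h$ requires the original scores. It leaves open whether a better coarsening, paired with a better estimator, could dispense with them. This paper asks how many distinct values a coarsened score must take for $\tau$ to remain recoverable.

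Our first answer is exactly
$$
N=\binom{K+2}{2}.
$$
Two independent labels drawn from the score, reported without their order, take $N$ values. They identify $\tau$ in every model satisfying the assumptions above (Theorem 1). No rule with fewer symbols does so, even for a single contrast (Theorem 2). The worst-case failure is large: with a binary outcome, the data cannot distinguish effects near zero from an effect near $\pm1$ (Corollary 3).

The second answer concerns typical models. Suppose the controls define $S$ strata and the score has a positive density in each. Under a minorization condition on the outcome law, generic identification requires exactly
$$
b\bigl(1+\lceil K/S\rceil\bigr)\ \text{symbols},\qquad\text{where}\quad b(w)=w(K+1)-\binom w2 \tag{1}
$$
(Theorem 4). This equals $N$ without controls and falls to $2K+1$ once $S\ge K$. It never reaches the $K+1$ symbols of a single label.

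The idea behind Theorem 1 is known. Zhang et al. (2017) use two independent stochastic quantizations to obtain unbiased least-squares gradients. Our estimator applies their device on the simplex, with a classical errors-in-variables correction (Fuller, 1987). Drawing labels from class probabilities is also established in latent-class analysis (Bandeen-Roche et al., 1997). Our contribution is the lower bounds and the matching generic thresholds, which to our knowledge are new.

Earlier work on hard labels describes their bias through a confusion matrix (Xin et al., 2026), corrects it with such a matrix (Bolck et al., 2004), or derives bounds from restrictions on that matrix (Molinari, 2008). Here the rule is a design choice, and the confusion matrix is unknown because the law of the score is unknown. In the quantization literature, Hill and Slawski (2026) study regression from dithered one-bit data and give a variance lower bound for a scalar Gaussian design. Zhang et al. (2016) prove non-identification when parameters outnumber the free cell probabilities. Such a count applied to $\tau$ gives only a bound linear in $K$. Counting the unknown second moments of the score suggests $N$, but is not a proof: the rules in Theorem 4(a) can identify $\tau$ without revealing all of them.

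We show instead that identification forces many linear combinations of the rule's response probabilities to vanish on each hyperplane in a large family. A dimension count then gives (1). For polynomials, that count is a case of the hyperplane restriction theorem of Green (1989), which Gao and Ng (2024) extend to holomorphic maps. We prove the measurable version we need using a random instance of the interpolation lattice of Chung and Yao (1977).

Section 2 sets out the model. Section 3 treats two draws, Section 4 the worst-case lower bound, and Section 5 generic identification. Section 6 discusses scope. All proofs are in the supplement.

## 2 Model and Assumptions

Let $G\in\{1,\dots,K+1\}$ be the latent class and $g\in\{0,1\}^K$ its indicator vector, with class $K+1$ as reference. The score $p$ lies in $\Delta=\{p\in[0,1]^K:\mathbf 1^\top p\le1\}$. Put $p_{K+1}=1-\mathbf 1^\top p$ and $\tau_{K+1}=0$. For an outcome $Y$ and controls $X$, write
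$$
m(X)=\mathbb E[Y\mid X],\quad r(X)=\mathbb E[p\mid X],\quad R=Y-m(X),\quad a=p-r(X).
$$
A *model* is a law of $(Y,G,p,X)$ satisfying the four assumptions of Kurbucz (2026).

**Assumption 1** (Structural conditional mean). $\mathbb E[Y\mid G,p,X]=\mu(X)+\tau^\top g$.

**Assumption 2** (Conditional calibration). $\mathbb E[g\mid p,X]=p$.

**Assumption 3** (Non-degeneracy). $M=\mathbb E[aa^\top]$ is nonsingular.

**Assumption 4** (Moments). $\mathbb E[Y^4]<\infty$.

The first two give
$$
\mathbb E[Y\mid p,X=x]=\ell_x(p):=\mu(x)+\tau^\top p. \tag{2}
$$

**Definition.** A *rule with $J$ symbols* consists of measurable functions $Q_1,\dots,Q_J\ge0$ of $(p,x)$, Borel in $p$, that sum to one. It releases a symbol $Z$ with
$$
\mathbb P(Z=z\mid Y,G,p,X)=Q_z(p,X).
$$
Two models are *equivalent* if they give $(Y,Z,X)$ the same law. The rule *identifies $\tau$ at a model* if every equivalent model has the same effect vector.

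The rule is known to the analyst. It is *deterministic* if each $Q_z$ takes only the values $0$ and $1$. Argmax labeling, confidence thresholding and rounding to a grid are examples.

### Observed-data implications of a rule

Let $V_x$ be the linear span of $Q_1(\cdot,x),\dots,Q_J(\cdot,x)$. It contains the constants and has dimension at most $J$. For $v\in V_x$, the observed law determines $\mathbb E[v(p)\mid X=x]$ and $\mathbb E[v(p)\ell_x(p)\mid X=x]$. For a two-valued outcome these moments are all that can be learned.

**Lemma 1** (Moment equivalence). *Fix $x$. Let $f,f'$ be probability densities on $\Delta$, and let $\ell,\ell'$ be affine functions with slopes $\tau,\tau'$, such that*
$$
\int vf=\int vf',\qquad \int v\ell f=\int v\ell'f'\qquad\text{for all }v\in V_x. \tag{3}
$$
*Choose $y_-<y_+$ so that $\ell$ and $\ell'$ map $\Delta$ into $[y_-,y_+]$. Then there are equivalent models with effect vectors $\tau,\tau'$ and score densities $f,f'$. In both, $X\equiv x$, $Y\in\{y_-,y_+\}$, and $Y$ is independent of $p$ given $G$.*

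## 3 Identification from Two Draws

Draw two labels independently with probabilities $p_1,\dots,p_{K+1}$, and release the average $h\in\Delta$ of their indicator vectors. This is the same as releasing their unordered pair, so it uses $N$ symbols. Define
$$
a_h=h-r(X),\qquad \Gamma=\operatorname{diag}(h)-hh^\top,\qquad \psi=a_h(R-a_h^\top\tau)+\Gamma\tau .
$$

**Theorem 1** (Two draws suffice).

*(a) In every model, $r(X)=\mathbb E[h\mid X]$ and*
$$
M=\mathbb E[a_ha_h^\top-\Gamma],\qquad M\tau=\mathbb E[a_hR]. \tag{4}
$$
*Hence the rule identifies $\tau$ at every model.*

*(b) Given an i.i.d. sample, estimate $m$ and $r$ by cross-fitting with a fixed number of folds and with $\hat r$ valued in $\Delta$. Suppose*
$$
\|\hat m-m\|_2=o_P(1),\qquad \|\hat m-m\|_2\|\hat r-r\|_2+\|\hat r-r\|_2^2=o_P(n^{-1/2}).
$$
*Let $\hat\tau$ solve the sample version of (4). Then*
$$
\sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N\bigl(0,\;M^{-1}\mathbb E[\psi\psi^\top]M^{-1}\bigr),
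$$
*and the plug-in sandwich estimates this covariance consistently.*

Wald intervals therefore have nominal limiting coverage for every contrast with positive limiting variance. The nuisance functions are those of the uncoarsened regression. There is a cost in precision, because the uncoarsened moment function is $\mathbb E[\psi\mid Y,p,X]$.

## 4 Identification Failure below the Threshold

**Theorem 2** (No smaller alphabet suffices). *Consider any rule with $J<N$ symbols. For every $\tau_0\in\mathbb R^K$, every $d\in\mathbb R^K\setminus\{0\}$ and every $\epsilon>0$, there are two equivalent models whose effect vectors satisfy*
$$
\|\tau-\tau_0\|<\epsilon,\qquad \min_{s=\pm1}\|\tau'-\tau-sd\|<\epsilon .
$$
*In both models $X$ is constant, $p$ has a density, and $Y$ is two-valued and independent of $p$ given $G$.*

The displacement $d$ is arbitrary. Preserving one nonzero contrast in all models therefore takes as many symbols as preserving the whole vector. If the rule does not use $X$, an independent control with any distribution can be added to both models.

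The two outcome values in Theorem 2 depend on $\tau_0$ and $d$. On a fixed outcome scale the conclusion takes the following form.

**Corollary 3** (Binary outcomes). *Let $J<N$, $k\le K$ and $\epsilon\in(0,1/2)$. There are equivalent models with $Y\in\{0,1\}$ such that $\|\tau\|<\epsilon$ and $|\tau'_k|>1-\epsilon$. Any confidence interval for $\tau_k$ with asymptotic coverage at least $1-\alpha$ at both models has length above $1-2\epsilon$ with probability at least $1-2\alpha-o(1)$.*

Both of our lower bounds rest on one geometric fact. Measure refers to Lebesgue measure throughout.

**Lemma 2** (Hyperplane count). *Let $A\subset\mathbb R^K$ be a Borel set of positive measure. Let $U$ be a finite-dimensional space of Borel functions on $A$, each nonzero member of which is nonzero almost everywhere. Let $O\subset\mathbb R^K\setminus\{0\}$ be nonempty and open, and let $1\le w\le K+1$. Suppose that*
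$$
U_H=\{u\in U:u=0\text{ on }H\cap A\}
$$
*has dimension at least $w$ for every hyperplane $H$ that meets $A$ and has a normal vector in $O$. Then*
$$
\dim U\ge\sum_{t=1}^{K+1}\min(w,t)=b(w).
$$

To prove Theorem 2, we suppose that the stated pair does not exist. Convex separation then produces functions in $V_x$ that vanish on a given hyperplane and realize every sign pattern on $K+1$ points. Lemma 2 applies with $w=K+1$, and $b(K+1)=N$.

## 5 Generic Identification with Discrete Controls

The models in Theorem 2 are chosen against the rule. We now ask what is needed at typical models.

Let $X$ take each of the values $1,\dots,S$ with positive probability. A *design* is a tuple $f=(f_1,\dots,f_S)$ of conditional densities of $p$, each positive almost everywhere on $\Delta$. Give the set $\mathcal D$ of designs the $L^1$ metric.

Call a model *regular* if, almost surely,
$$
\operatorname{Law}(Y\mid G,p,X)\ge c_0(\rho_0+\rho_1) \tag{5}
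$$
for some $c_0>0$ and some compactly supported probability measures $\rho_0,\rho_1$ with different means. This covers binary outcomes with all class means in $(0,1)$, and Gaussian noise with a fixed positive variance.

**Theorem 4** (Generic threshold). *Let $w^*=1+\lceil K/S\rceil$.*

*(a) Some rule with $b(w^*)$ symbols, not depending on $X$, identifies $\tau$ at every model whose design lies in an open dense subset of $\mathcal D$.*

*(b) For every rule with fewer than $b(w^*)$ symbols, there is an open dense set $\mathcal D_1\subset\mathcal D$ with the following property. For each $f\in\mathcal D_1$ and almost every $\tau$, identification fails at every regular model with design $f$ and effect vector $\tau$.*

*(c) The conclusion of (b) holds with $\mathcal D_1=\mathcal D$ if the rule has fewer than $b(w^*-1)$ symbols. It also holds with $\mathcal D_1=\mathcal D$ for every deterministic rule with finitely many symbols.*

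The rule in (a) is a censored pair of draws. It reports the unordered pair if either label is among the first $w^*-1$ classes, and otherwise reports the first label alone. Each stratum supplies $w^*-1$ linear equations for $\tau$, and different strata generically complement one another. Part (b) shows that no other rule uses its symbols more economically.

Part (c) applies even to a rule tailored to the design. Without controls, it excludes every rule with at most $N-2$ symbols, since $b(K)=N-1$. It also shows that randomization is necessary.

**Table 1.** Minimal numbers of symbols. The last three columns refer to generic identification.

| Classes $K+1$ | Every model | $S=1$ | $S=2$ | $S\ge K$ |
|---:|---:|---:|---:|---:|
| 2 | 3 | 3 | 3 | 3 |
| 4 | 10 | 10 | 9 | 7 |
| 10 | 55 | 55 | 45 | 19 |

## 6 Discussion

The distortion described by Kurbucz (2026) can be removed without access to the scores, but doing so in every model takes $N$ symbols. Below that number, some models admit no correction of any kind.

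### Scope and operating conditions

(i) The lower bounds concern the released records alone. Side information on the law of the score can lower the threshold. One draw suffices if $\mathbb E[pp^\top]$ is supplied separately, because it identifies $r$ and $M\tau$, and $M=\mathbb E[pp^\top]-\mathbb E[r(X)r(X)^\top]$.

(ii) Public randomness counts as part of the symbol. The proofs use only $\dim V_x\le J$. A published random choice among $T$ rules, each with $J$ symbols, is therefore subject to the same thresholds with $T(J-1)+1$ in place of $J$.

(iii) The results concern exact identification. Theorem 2 gives a large gap, but no lower bound on the smallest eigenvalue of $M$ that is uniform over rules. Theorem 4 covers typical designs, but does not quantify the gap. Fine deterministic rounding can be accurate when $M$ is well conditioned.

We do not determine the generic threshold for continuously distributed controls, or the most efficient rule of a given size.

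# Supplement

## S1 Proof of Lemma 1 (moment equivalence)

Draw $p$ from $f$, and draw $G$ with probabilities $p_1,\dots,p_{K+1}$. Given $(G,p)$, draw $Y\in\{y_-,y_+\}$ with mean $\ell(g)$. Assumptions 1, 2 and 4 hold by construction. Assumption 3 holds because $p$ has a density.

The law of $(Y,Z)$ is determined by the numbers $\mathbb P(Z=z)=\int Q_zf$ and $\mathbb E[Y\mathbf 1\{Z=z\}]=\int Q_z\ell f$. By (3), the same construction from $(f',\ell')$ gives the same law. $\square$

## S2 Proof of Theorem 1 (two draws)

(a) Conditionally on $(Y,p,X)$, the vector $h$ has mean $p$ and second moment $\frac12\operatorname{diag}(p)+\frac12pp^\top$. Thus $\Gamma$ has conditional mean $\frac12\{\operatorname{diag}(p)-pp^\top\}$, which is the conditional covariance of $h$. It follows that
$$
\mathbb E[a_ha_h^\top-\Gamma\mid Y,p,X]=aa^\top,\qquad \mathbb E[a_hR\mid Y,p,X]=aR .
$$
By (2), $\mathbb E[R\mid p,X]=a^\top\tau$, so (4) holds. Its right-hand sides depend only on the law of $(Y,h,X)$, and $M$ is nonsingular.

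(b) This is the cross-fitting argument of Chernozhukov et al. (2018). Write
$$
u_h=R-a_h^\top\tau,\qquad e_r=\hat r-r,\qquad e=\hat m-m-e_r^\top\tau .
$$
If $\hat\psi$ uses the estimated nuisances and the true $\tau$, then
$$
\hat\psi-\psi=-a_he-e_ru_h+e_re .
$$
Condition on the training folds. The first two terms have mean zero, because $\mathbb E[a_h\mid X]=0$ and $\mathbb E[u_h\mid X]=0$. The third has mean $o_P(n^{-1/2})$. The whole difference has $L^2$ norm $o_P(1)$, since $a_h$ and $e_r$ are bounded and $\mathbb E u_h^4<\infty$.

Chebyshev's inequality on each fold gives $n^{-1/2}\sum_i(\hat\psi_i-\psi_i)=o_P(1)$. The sample version $\widehat M$ of the first expression in (4) converges to $M$, and
$$
\hat\tau-\tau=\widehat M^{-1}n^{-1}\sum_i\hat\psi_i .
$$
Since $\mathbb E\psi=0$, the central limit theorem gives the stated limit. The sandwich is consistent by the $L^2$ bound above and because $\hat\psi$ is affine in $\tau$ with bounded slope. $\square$

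## S3 Proof of Lemma 2 (hyperplane count)

*The lattice.* Take $K+2$ hyperplanes $H_i=\{p:\theta_i^\top p=c_i\}$, $i=0,\dots,K+1$, with $(\theta_i,c_i)\in O\times\mathbb R$. For almost every parameter tuple, any $K$ of the normals are independent and no $K+1$ of the hyperplanes share a point. For such a tuple, let $y_{ij}=y_{ji}$ be the intersection of the $K$ hyperplanes other than $H_i$ and $H_j$.

Let $\mathcal T$ be the set of these tuples for which every $y_{ij}$ lies in $A$. We claim that $\mathcal T$ has positive measure. Fix normals in general position and a density point $y$ of $A$. Put $c_i=\theta_i^\top y+\rho t_i$, with $t$ uniform on a unit cube. Then $y_{ij}=y+\rho L_{ij}t$ for a surjective linear map $L_{ij}$. The vector $L_{ij}t$ is bounded and has a bounded density, so $\mathbb P(y_{ij}\notin A)\to0$ as $\rho\downarrow0$. A union bound and Fubini's theorem prove the claim.

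*A filtration.* For a tuple in $\mathcal T$, set
$$
F_i=\{u\in U:\ u(y_{jk})=0\text{ whenever }i\le j<k\le K+1\}.
$$
Then $F_0\subset\dots\subset F_{K+1}=U$. We show that, for each $i\le K$ and almost every tuple in $\mathcal T$,
$$
\dim F_{i+1}-\dim F_i\ge\min(w,K+1-i). \tag{S.1}
$$
Summing (S.1) over $i$ proves the lemma.

The set on which (S.1) fails is Borel, because it is defined by ranks of matrices of function values. By Fubini's theorem, it suffices to fix $(\theta_i,c_i)$ and show that the corresponding section is null.

Every $y_{jk}$ with $j,k\ne i$ lies on $H_i$. The section is therefore empty unless $H_i$ meets $A$, and in that case $U_{H_i}\subset F_{i+1}$. The left side of (S.1) is the rank of the map that evaluates members of $F_{i+1}$ at
$$
y_{i,i+1},\dots,y_{i,K+1}. \tag{S.2}
$$
It is thus at least the rank of the same map on $U_{H_i}$, which is now a fixed space.

For almost every choice of $t$ points in $A$, evaluation on $U_{H_i}$ has rank at least $\min(w,t)$. Indeed, if a nonzero member vanishes at the points chosen so far, almost every next point is not a zero of that member and so raises the rank.

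Finally, the points in (S.2) are among the vertices of the simplex bounded by the other $K+1$ hyperplanes. The parameters of those hyperplanes are smooth functions of the vertices and of $K+1$ scale factors. This is a map between spaces of equal dimension, so it sends null sets to null sets. Hence the exceptional vertex configurations correspond to a null set of parameters, and (S.1) follows. $\square$

## S4 Proof of Theorem 2 (worst-case lower bound)

Fix a value $x$ of the controls and write $V=V_x$. We may assume $\epsilon<\|d\|$. Suppose that the asserted pair of models does not exist. We show that $\dim V\ge N$.

*Step 1: restriction to a well-behaved set.* Among Borel sets $A_0\subset\Delta$ of positive measure, choose one that minimizes the dimension of $V$ modulo the functions vanishing almost everywhere on $A_0$. Let $U\subset V$ be spanned by representatives of a basis of this quotient. Every nonzero member of $U$ is nonzero almost everywhere on $A_0$. Otherwise its zero set in $A_0$ would give a smaller dimension.

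By Lusin's theorem, there is a compact subset of $A_0$ of positive measure on which all members of $U$ are continuous. Let $A$ be the set of its density points. Then:

- every point of $A$ is a density point of $A$;
- every member of $V$ agrees almost everywhere on $A$ with a member of $U$;
- a weak inequality between continuous functions that holds almost everywhere on $A$ holds everywhere on $A$.

*Step 2: separation.* Let $O=\{\theta:\|\theta-d\|<\epsilon\}$. Fix $\theta\in O$ and $y\in A$, and put
$$
\delta(p)=\theta^\top(p-y),\qquad H=\{\delta=0\}.
$$
Let $\ell$ be any affine function whose slope is within $\epsilon$ of $\tau_0$. Let $s\in\{-1,1\}$ and $\ell'=\ell+s\delta$.

Consider the convex set $C\subset\mathbb R^{2J}$ of vectors
$$
\Bigl(\int Q_z(f-f'),\ \int Q_z(\ell f-\ell'f')\Bigr)_{z\le J},
$$
where $f,f'\ge0$ vanish off $A$ and $\int(f+f')=2$. If $0\in C$, then $\sum_zQ_z=1$ forces $\int f=\int f'=1$. Lemma 1 would then give the pair assumed not to exist. So $0\notin C$.

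Disjoint nonempty convex sets in Euclidean space can be properly separated (Rockafellar, 1970, Theorem 11.3). Some linear functional is therefore nonnegative on $C$ and not identically zero there. For suitable $u,v\in U$, it has the form
$$
\int(u-v\ell)f+\int(v\ell'-u)f' .
$$
Nonnegativity gives $v\ell\le u\le v\ell'$ on $A$. Moreover $v\ne0$, since otherwise $u=0$ and the functional vanishes on $C$. Replacing $(u,v)$ by $(su,sv)$, we obtain
$$
v\ne0,\qquad 0\le s(u-v\ell)\le v\delta\quad\text{on }A. \tag{S.3}
$$

Each point of $H\cap A$ is a density point, so it is a limit of points of $A$ from both sides of $H$. Since $v\delta\ge0$ and $v$ is continuous, $v$ vanishes there. By (S.3), so does $u$. We have shown two things:

- $u\in U_H$;
- at every point of $A$ with $\delta>0$ and $v\ne0$, we have $v>0$, and $u/v$ lies between $\ell$ and $\ell+s\delta$.

*Step 3: sign patterns.* Choose affinely independent $\xi_0,\dots,\xi_K\in\mathbb R^K$ such that $\theta^\top\xi_0>0$, such that $\theta^\top\xi_j=0$ for $j\ge1$, and such that $\tau_0^\top\xi_j=0$ for all but at most one $j$.

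If $\tau_0$ is a multiple of $\theta$, the last condition is automatic. Otherwise, let $\xi_1,\dots,\xi_{K-1}$ affinely span $\{\theta,\tau_0\}^\perp$. Then take $\xi_K\in\theta^\perp$ outside that subspace, and take $\xi_0\in\tau_0^\perp$ with $\theta^\top\xi_0>0$.

Let $\Sigma$ be the set of $\sigma\in\{-1,1\}^{K+1}$ with $\sigma_j\tau_0^\top\xi_j\ge0$ for all $j$. For every sign vector $\sigma$, at least one of $\sigma$ and $-\sigma$ lies in $\Sigma$. For $\sigma\in\Sigma$, define an affine function $\lambda_\sigma$ by
$$
\lambda_\sigma(\xi_j)=\tau_0^\top\xi_j+\kappa\sigma_j,\qquad j=0,\dots,K .
$$
Take $\kappa>0$ small enough that each slope is within $\epsilon$ of $\tau_0$.

Both $\lambda_\sigma(\xi)$ and $\lambda_\sigma(\xi)+\sigma_0\theta^\top\xi$ have strict sign $\sigma_j$ at $\xi_j$. By continuity, there are nonempty open balls $B_j\subset\{\xi:\theta^\top\xi>0\}$ on which both functions have strict sign $\sigma_j$, for every $\sigma\in\Sigma$.

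Because $y$ is a density point, we can fix $\rho>0$ so that each set $A\cap(y+\rho B_j)$ has positive measure. Apply Step 2 with
$$
\ell(p)=\rho\,\lambda_\sigma\bigl((p-y)/\rho\bigr),\qquad s=\sigma_0,
$$
and call the resulting functions $u_\sigma,v_\sigma$. The finitely many $v_\sigma$ are nonzero almost everywhere. We can therefore choose $q_j\in A\cap(y+\rho B_j)$ at which none of them vanishes. By Step 2, $u_\sigma(q_j)$ has strict sign $\sigma_j$.

Evaluation at $q_0,\dots,q_K$ thus maps $U_H$ to a subspace of $\mathbb R^{K+1}$ that meets every open orthant. A proper subspace misses any open orthant whose closure contains one of its nonzero normal vectors. Hence $\dim U_H\ge K+1$.

*Step 4: counting.* The choices $\theta\in O$ and $y\in A$ were arbitrary. Lemma 2 gives $J\ge\dim U\ge b(K+1)=N$, a contradiction. $\square$

## S5 Proof of Corollary 3 (binary outcomes)

Apply Theorem 2 with $\tau_0=0$, with tolerance $\epsilon/20$, and with $d$ equal to $1-\epsilon/2$ times the $k$th unit vector. Then $\|\tau\|<\epsilon/20$, and $\tau'$ is within $\epsilon/10$ of $d$ or $-d$. In particular, $|\tau'_k|>1-\epsilon$.

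The ranges of $\ell$ and $\ell'$ on $\Delta$ are intervals of length at most $\epsilon/10$ and $1-3\epsilon/10$, respectively. Both contain the common value of $\mathbb E Y$, so their union has length less than one. Adding the same constant to $\ell$ and $\ell'$ preserves (3), and a suitable constant moves both ranges into $(0,1)$. Now apply Lemma 1 with $y_-=0$ and $y_+=1$.

The two models give the sample the same law. An interval that is asymptotically valid at both therefore contains $\tau_k$ and $\tau_k'$ with probability at least $1-2\alpha-o(1)$. $\square$

## S6 Proof of Theorem 4 (generic threshold)

### Part (a)

Write $w=w^*$, so that $2\le w\le K+1$. The censored pair uses
$$
\sum_{i=1}^{w-1}(K+2-i)+(K+2-w)=b(w)
$$
symbols. Up to constant factors, its response probabilities are $p_ip_j$ for $i<w$ and $j\ge i$, together with $p_j\sum_{i\ge w}p_i$ for $j\ge w$. Their span contains $p_ip_j$ for all $i<w$ and all $j$. It also contains every $p_j=p_j\sum_{i\le K+1}p_i$.

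The observed law therefore determines the first $w-1$ rows of $\operatorname{Cov}(p\mid X=x)$ and the corresponding entries of
$$
\operatorname{Cov}(p,Y\mid X=x)=\operatorname{Cov}(p\mid X=x)\,\tau .
$$
Stack these rows over $x$. The rule identifies $\tau$ whenever the stacked matrix has rank $K$, which is an open condition on the design.

The sum of squares of its $K\times K$ minors is a polynomial in $S$ symmetric matrices. This polynomial is not identically zero. To see this, take the relevant rows to be $(I\ \ B_x)$, with $B_1=0$ and with the rows of $B_2,\dots,B_S$ spanning $\mathbb R^{K-w+1}$. That is possible because $S(w-1)\ge K$.

For density, replace $f_x$ by $(1+q)f_x$, where $q$ is a small polynomial of degree at most two with $\int qf_x=0$. The linear map from $q$ to the change in first and second moments is injective, since no change implies $\int q^2f_x=0$. It acts between spaces of equal dimension, so it is onto. Arbitrarily small perturbations thus fill a neighborhood of each covariance matrix, and some of them make the polynomial nonzero.

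### Parts (b) and (c)

Identify functions that agree almost everywhere on $\Delta$. We repeatedly use the fact that a matrix with polynomial entries in $t$ has its maximal rank outside a null set of $t$. For $t\in\mathbb R^K$, define
$$
W_x(t)=\{v\in V_x:(t^\top p)v\in V_x\},\qquad w_x=\min_t\dim W_x(t).
$$
The space $W_x(t)$ is the kernel of a matrix that is linear in $t$. Its dimension is therefore $w_x$ for almost every $t$.

*Step 1: if $w_x\ge w$ with $1\le w\le K+1$, then $J\ge b(w)$.* A nonzero polynomial vanishes only on a null set. Measurable functions on $\Delta$ therefore form a vector space over the field of rational functions of $p$. Choose a basis for the span of $V_x$ over this field. Scale it so that every $v\in V_x$ has polynomial coordinates $v^{(1)},\dots,v^{(L)}$. Let $D$ exceed the degrees of all these coordinates, and put
$$
\iota(v)=\sum_{j=1}^Lp_1^{jD}\,v^{(j)} .
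$$
The summands share no monomials, so $\iota$ is an injective linear map from $V_x$ into the polynomials. If $\ell$ is affine and both $v$ and $\ell v$ lie in $V_x$, then $\iota(\ell v)=\ell\,\iota(v)$.

For any nonconstant $\ell=t^\top p+c$, the space $\iota(\ell W_x(t))$ has dimension at least $w$ and vanishes on $\{\ell=0\}$. Apply Lemma 2 with $A=\mathbb R^K$ and $U=\iota(V_x)$.

*Step 2: an underdetermined system.* Consider the following equations in $d\in\mathbb R^K$ and $c_1,\dots,c_S\in\mathbb R$:
$$
\int v\,(c_x+d^\top p)\,f_x=0\qquad\text{for all }x\text{ and all }v\in W_x(t). \tag{S.4}
$$
We show that in each case of the theorem they have a solution with $d\ne0$ for almost every $t$. Note that $S(w^*-2)<K$.

If $J<b(w^*-1)$, Step 1 gives $w_x\le w^*-2$ for every $x$. If the rule is deterministic, each member of $V_x$ takes finitely many values. Then $W_x(t)=\{0\}$ for $t\ne0$, because $t^\top p$ is not constant on any set of positive measure. In either case, for every design and almost every $t$, (S.4) consists of fewer than $K$ equations. It has a solution with all $c_x=0$ and $d\ne0$.

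If only $J<b(w^*)$ is assumed, Step 1 gives $w_x\le w^*-1$. For each $x$ with $w_x\ge1$, fix $t_x$ with $\dim W_x(t_x)=w_x$ and a nonzero $v_x\in W_x(t_x)$. Let $\mathcal D_1$ consist of the designs with $\int v_xf_x\ne0$ for all these $x$. This set is open. It is dense because a vanishing integral becomes positive when $f_x$ is replaced by $(1+\eta v_x)f_x$ with small $\eta>0$.

For $f\in\mathcal D_1$ and such an $x$, the space
$$
\Bigl\{v\in W_x(t):\int vf_x=0\Bigr\}
$$
has dimension $w_x-1$ at $t=t_x$. It is the kernel of a matrix affine in $t$, so it has that dimension for almost every $t$. One equation of (S.4) in stratum $x$ then determines $c_x$ from $d$, and the other $w_x-1$ involve $d$ alone. Altogether there are at most $S(w^*-2)<K$ equations on $d$, so a nonzero solution exists.

*Step 3: matching the moments exactly.* Let $\mathcal S_x=V_x+p_1V_x+\dots+p_KV_x$, a finite-dimensional space of bounded functions. Let $\mathcal N(t)$ be the space of tuples $(d,(c_x,s_x)_{x\le S})$, with $s_x\in\mathcal S_x$, that satisfy
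$$
\int vs_xf_x=0,\qquad \int v\bigl\{(t^\top p)s_x+c_x+d^\top p\bigr\}f_x=0
\quad\text{for all }x\text{ and }v\in V_x. \tag{S.5}
$$
Every solution of (S.4) extends to an element of $\mathcal N(t)$. Indeed, (S.4) says exactly that
$$
u+(t^\top p)v\ \longmapsto\ -\int v\,(c_x+d^\top p)f_x,\qquad u,v\in V_x,
$$
is a well-defined linear functional on $V_x+(t^\top p)V_x$. Take $s_x$ to be its representer in that subspace of $L^2(f_x)$.

The coefficient matrix of (S.5) is affine in $t$. Fix $\tau$ at which this matrix has maximal rank and the conclusion of Step 2 holds. This excludes only a null set, which depends on the rule and the design alone.

The orthogonal projector onto $\mathcal N(t)$ is continuous near $\tau$. Projecting a fixed element of $\mathcal N(\tau)$ with $d\ne0$ gives a continuous selection $(d(t),c(t),s(t))\in\mathcal N(t)$, with $d(t)\ne0$ on a closed ball around $\tau$. For small $\eta>0$, the map $t\mapsto\tau+\eta d(t)$ sends this ball into itself. Brouwer's theorem gives a fixed point
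$$
\tau'=\tau+\eta\,d(\tau')\ne\tau .
$$

Take any regular model with design $f$ and effect vector $\tau$. Evaluate the selection at $\tau'$, and put
$$
f'_x=(1+\eta s_x)f_x,\qquad \mu'(x)=\mu(x)+\eta c_x,\qquad \ell'_x=\mu'(x)+\tau'^\top p .
$$
Since $1\in V_x$, the tuple $f'$ is a design for small $\eta$. For $v\in V_x$, (S.5) gives $\int v(f_x'-f_x)=0$ and
$$
\int v(\ell'_xf'_x-\ell_xf_x)
=\eta\int v\bigl\{c_x+d^\top p+(\tau'^\top p)s_x\bigr\}f_x+\eta\mu'(x)\int vs_xf_x=0. \tag{S.6}
$$

*Step 4: matching the whole outcome law.* Let $\Lambda_k$ be the original conditional law of $Y$ given $G=k$, $p$ and $X=x$. Let $\bar y_0\ne\bar y_1$ be the means of $\rho_0,\rho_1$. Define $\alpha_k,\beta_k$, as functions of $(p,x)$, by
$$
\alpha_k+\beta_k=\eta s_x,\qquad
\bar y_0\alpha_k+\bar y_1\beta_k=(1+\eta s_x)\bigl(\mu'(x)+\tau'_k\bigr)-\bigl(\mu(x)+\tau_k\bigr).
$$
Both are uniformly $O(\eta)$. By (5), for small $\eta$,
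$$
\Lambda'_k=\frac{\Lambda_k+\alpha_k\rho_0+\beta_k\rho_1}{1+\eta s_x}
$$
is a probability measure, and its mean is $\mu'(x)+\tau'_k$.

Keep the law of $X$. Draw $p$ from $f'_X$, draw $G$ from $p$, and draw $Y$ from $\Lambda'_G$. This law satisfies Assumptions 1–4 with effect vector $\tau'$.

Under this change, the measure $\mathbb P(Z=z,\,Y\in\cdot\mid X=x)$ changes by $I_0\rho_0+I_1\rho_1$, where
$$
I_0=\int Q_z\sum_{k\le K+1}p_k\alpha_k\,f_x,\qquad I_1=\int Q_z\sum_{k\le K+1}p_k\beta_k\,f_x .
$$
By (S.5) and (S.6),
$$
I_0+I_1=\int Q_z(f'_x-f_x)=0,\qquad
\bar y_0I_0+\bar y_1I_1=\int Q_z(\ell'_xf'_x-\ell_xf_x)=0 .
$$
Hence $I_0=I_1=0$. The two models are equivalent and have different effect vectors. $\square$
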